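# THE OPTIMALLY ROBUST MULTI-MODAL EMBEDDING FOR UP TO 2d PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimally robust embedding (ORE) places $N$ pairs of unit vectors in $\mathbb R^d$ so as to maximize the average margin of nearest neighbor retrieval. For $N\le d+1$ it is known to be the aligned regular simplex, which also minimizes the CLIP and EMMUA losses. We solve the problem for every $d\ge2$ and $d+2\le N\le 2d$, giving the exact optimal margin and proving that the optimizer is unique up to isometry and relabeling. For $N=2d$ it is the aligned cross-polytope. For $d+2\le N<2d$ it combines a cross-polytope with a simplex, and the two modalities are not aligned. In this range the ORE minimizes neither loss, at any temperature.

## 1 INTRODUCTION

A retrieval system tolerates noise in its embeddings when each query is much more similar to its correct match than to any other item. Anonymous (2026) measures this by the average margin and calls its maximizer the ORE. Their main theorem identifies the ORE for $N\le d+1$: the two modalities coincide and form a regular simplex. The same configuration minimizes the CLIP loss (Radford et al., 2021) and the loss of Yin et al. (2026), which they call EMMUA. They leave open the form of the ORE for larger $N$, and whether it still agrees with the minimizers of these losses.

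In this paper we find the ORE for all $N\le2d$, and show that the agreement fails as soon as $N=d+2$ when $d\ge3$. The smallest example has five pairs in three dimensions. Four queries $\pm e_1,\pm e_2$ are matched to the items $(\pm4e_1-e_0)/\sqrt{17}$ and $(\pm4e_2-e_0)/\sqrt{17}$, and the fifth query and item are both $e_0$. The average margin is $(1+\sqrt{17})/5$.

Our main contribution is an upper bound showing that this embedding, and its analogue for every $d$ and $N$ in the range, is the unique optimum. The bound assumes no alignment or symmetry.

## 2 RELATED WORKS

The *minimum* margin is well understood for $d+2\le N\le2d$. Rankin (1955) solved the corresponding packing problem, and Kuperberg (2007) described its optimizers. Jiang et al. (2024) showed that the best minimum margin between two sets of unit vectors is $1$. Alcala et al. (2026) proved that the optimizers are exactly the aligned optimal packings. These results do not give the optimal average, where a loss on some queries can be traded for a gain on others.

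The *average* margin appears in classification as the sample margin regularizer of Zhou et al. (2022), analyzed there for at most $d+1$ classes. Its restriction to aligned embeddings is the packing problem that Robinson et al. (2021) derive for hardest-negative contrastive learning. For the CLIP loss at $N=2d$, Cho et al. (2023) obtain the cross-polytope under symmetry assumptions.

Our proof starts from an observation used by Alcala et al. (2026): a Radon point remains in the convex hull when any one item is removed. We also use the sign pattern of a similarity matrix, as in the Perron–Frobenius proofs of Rankin's theorems (Alfakih, 2019), and the standard maximum principle for M-matrices. The new ingredient is a quantitative counting argument (Lemma A.3) for embeddings that are neither aligned nor packings.

## 3 THEORY

### 3.1 PRELIMINARIES

An embedding consists of unit vectors $\mathcal X=(x_i)_{i=1}^N$ and $\mathcal Y=(y_i)_{i=1}^N$ in $\mathbb R^d$. It is *aligned* if $x_i=y_i$ for all $i$. Following Anonymous (2026), define the margins and their optimal average by

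$$h_i=\langle x_i,y_i\rangle-\max_{k\ne i}\langle x_i,y_k\rangle,\qquad ORE(d,N)=\max_{\mathcal X,\mathcal Y}\frac1N\sum_i h_i .$$

For a temperature $\tau>0$, let $P$ and $P'$ be the row-wise and column-wise softmax of the matrix $(\langle x_i,y_k\rangle/\tau)$. With $\lambda>0$, the two losses are

$$\mathcal L_{CLIP}=-\sum_i\log (P_{ii}P'_{ii}),\qquad \mathcal L_{EMMUA}=\frac\lambda N\sum_i\|x_i-y_i\|^2+\frac{\mathcal U(\mathcal X)+\mathcal U(\mathcal Y)}2,$$

where $\mathcal U(\mathcal X)=\frac1N\sum_i\log\sum_{k\ne i}e^{-\|x_i-x_k\|^2/\tau}$.

### 3.2 KNOWN RESULTS ON THE ORE

Anonymous (2026, Theorems 3.3 and 3.4) proves that $ORE(d,N)=N/(N-1)$ for $N\le d+1$, and that $ORE(d,N)$ is nonincreasing in $N$. Since aligned subsets of the cross-polytope $\{\pm e_1,\dots,\pm e_d\}$ have margin at least $1$, this gives $1\le ORE(d,N)\le1+1/d$ for $d+2\le N\le2d$.

To prove uniqueness we use the following theorem of Rankin (1955): *any $2m$ unit vectors in $\mathbb R^m$ with pairwise nonpositive inner products form a regular cross-polytope.*

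### 3.3 THE ORE FOR UP TO 2d PAIRS

Let $d+2\le N\le 2d$, and write

$$m=N-d,\qquad n=2m\ge4,\qquad s=N-n=2d-N .$$

For $s\ge1$, let $g_*$ be the unique minimizer on $(0,1)$ of

$$\Phi(g)=\frac{n^2}{g^2}+\frac{s^4}{(1-g^2)(s-1+g)^2},$$

and set

$$S_*=\sqrt{\Phi(g_*)},\qquad K_*=\frac{s}{s-1+g_*},\qquad \nu_0=\frac{g_*^2S_*}{n},\qquad \nu_1=\frac{(1-g_*^2)S_*}{s}.$$

For $s=0$, set $S_*=N$ and $\nu_0=\nu_1=1$.

**Theorem 3.1.** *For every $d\ge2$ and $d+2\le N\le2d$,*

$$ORE(d,N)=S_*/N .$$

*The maximizer is unique up to a common orthogonal map and a relabeling of the pairs. For $N=2d$ it is the aligned cross-polytope. For $N<2d$ it consists of the $n$ pairs*

$$x=\pm e_a,\qquad y=\frac1{\nu_0}\Big(\pm e_a-\frac{\sqrt s\,(K_*g_*)^{3/2}}{n}\,e_0\Big),\qquad 1\le a\le m,\tag{1}$$

*and the $s$ pairs*

$$x=K_*^{1/2}\Big(\xi_b+\sqrt{g_*/s}\;e_0\Big),\qquad y=\frac{K_*^{3/2}}{\nu_1}\Big(\xi_b+\sqrt{g_*^3/s}\;e_0\Big),\qquad 1\le b\le s.\tag{2}$$

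*Here $e_0,\dots,e_m$ are orthonormal, and the $\xi_b$ form a centered regular simplex in their orthogonal complement, scaled so that $\langle\xi_b,\xi_{b'}\rangle=\mathbf 1_{b=b'}-1/s$.*

*Proof Sketch.* We choose a weighted mean $p$ of the items such that $h_i\le\|y_i-p\|$ for every $i$, with weights in $[0,1]$ that are as large as possible. If the weights account for at least $n$ items, a quadratic inequality bounds the total margin by $S_*$. Otherwise, the $m$ linear dependencies among the vectors $y_i-p$ are concentrated on too few items. We show that this costs more margin than the remaining pairs can gain. The full proof is in Sections A.1–A.5. □

For example, $ORE(d,2d-1)=\big(1+\sqrt{1+4(d-1)^2}\big)/(2d-1)$ for $d\ge3$. The theorem also gives a simple estimate across the range, and a bound beyond it (proof in Section A.6).

**Corollary 3.2.** *Uniformly for $d+2\le N\le 2d$,*

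$$ORE(d,N)=1+\frac1N\Big(1-\sqrt{2(N-d)/N}\Big)+O(N^{-2}).$$

*For $d\ge2$ and $N>2d$, we have $ORE(d,N)<1$.*

### 3.4 THE ORE MINIMIZES NEITHER LOSS

Because the ORE is unique, we can compare it directly with the minimizers of the two losses.

**Theorem 3.3.** *Let $d+2\le N<2d$. The two modalities of the ORE have different means. For all $\tau,\lambda>0$, the ORE is not a global minimizer of $\mathcal L_{EMMUA}$, and it is not a critical point of $\mathcal L_{CLIP}$ on the product of spheres.*

*Proof.* Put $\gamma=K_*g_*\le1$. Summing (1) and (2) gives

$$\sum_i(x_i-y_i)=\sqrt{s\gamma}\,(1+\gamma/\nu_0-\gamma/\nu_1)\,e_0 ,$$

which is nonzero because $\nu_1\ge1$ (Lemma A.1). Every global minimizer of EMMUA is aligned, since taking $\mathcal X=\mathcal Y$ to minimize $\mathcal U$ minimizes all of its terms at once.

For CLIP, let $H=2I-P-P'$, so that $\partial\mathcal L_{CLIP}/\partial\langle x_i,y_k\rangle=-H_{ik}/\tau$. Let $C$ and $J$ index the pairs (1) and (2). The coordinate $\langle e_0,y_k\rangle$ equals a constant $-a<0$ on $C$ and a constant $b>0$ on $J$. Move every query in $C$ with tangent velocity $e_0$. The derivative of $\tau\mathcal L_{CLIP}$ is

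$$a\sum_{i,k\in C}H_{ik}-b\sum_{i\in C,\,k\in J}H_{ik}.$$

The first sum is nonnegative because $P$ is row-stochastic and $P'$ is column-stochastic. Every term of the second sum is negative. Hence the derivative is positive. □

## 4 LIMITATIONS AND EXTENSIONS

We do not determine the ORE for $N>2d$, where Corollary 3.2 gives only an upper bound. Our results concern unconstrained embeddings and retrieval in one direction. Averaging the margins of both retrieval directions gives a different problem.

## 5 DISCUSSION

The agreement between average robustness, alignment and contrastive training does not extend in general beyond the simplex. For $d+2\le N<2d$, maximizing the average margin requires a modality gap. The distance between the modality means is at most $\sqrt s/N$, so this gap is small in high dimensions and does not explain the large gaps observed in trained models.

## A THEOREM PROOFS

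### A.1 THE CONSTRUCTION

For $s=0$, the aligned cross-polytope has total margin $N=S_*$.

**Lemma A.1.** *Let $s\ge1$. Then $\Phi$ has a unique minimizer, $\nu_1\ge1$, and $1<\nu_0/\nu_1<1+\frac1{5n}$. The vectors in (1) and (2) have unit length, and their total margin is*

$$n/\nu_0+sK_*^2/\nu_1=S_*.\tag{3}$$

*Proof.* The first term of $\Phi$ is strictly convex, the second is log-convex, and $\Phi\to\infty$ at both endpoints. So the minimizer exists and is unique.

For $g\in(0,1)$ put $\kappa=(1-g)/s$, $K=1/(1-\kappa)$ and $r=sg^2/(n(1-g^2))$. Then $r$ increases from $0$ to $\infty$, and $\kappa=g^2/(nr(1+g))$. Differentiating gives

$$\frac{g^3\,\Phi'(g)}{2nK^2}=n(r^2-K^{-2})-Kgr=n(r^2-1)+\frac{(2-\kappa)g^2}{r(1+g)}-Kgr .$$

At $r=1$ this is negative, since $2g^2/(1+g)<g$. At $r=1+\frac1{5n}\le\frac{21}{20}$ we have $\kappa\le\frac18$, so the expression is at least

$$\frac25+\frac{25g^2}{14(1+g)}-\frac{6g}5>\frac{2(1-g)^2}{5(1+g)}>0 .$$

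As $r=\nu_0/\nu_1$ at $g_*$, the bounds on this ratio follow.

Now take $g=g_*$, so that $K^2r^2=1+K^3gr/n$. Then

$$\nu_0^2=g^2+(1-g^2)K^2r^2=1+\frac{sK^3g^3}{n^2},\qquad \nu_1^2=\frac{g^2}{r^2}+(1-g^2)K^2=\frac{(s-1)K^3+(Kg)^3}{s}.$$

Together with $(s-1)K+Kg=s$, these identities show that all the vectors have unit length. They also give $\nu_1\ge1$, by convexity of the cube.

Each query in (1) has margin $1/\nu_0$. Each query in (2) has inner product $-K^2/S_*$ with every incorrect item, and $K^2/\nu_1-K^2/S_*$ with its own. The total margin is therefore $n/\nu_0+sK^2/\nu_1=\Phi(g_*)/S_*=S_*$. □

From now on, for every $s\ge0$, write

$$r=\nu_0/\nu_1=1+\epsilon,\qquad 0\le\epsilon\le\tfrac1{5n}\le\tfrac1{20}.$$

### A.2 CENTERING AN ARBITRARY EMBEDDING

Fix any embedding and let $S=\sum_ih_i$. Define

$$A_{ik}=\langle x_i,y_k\rangle-\max_{l\ne i}\langle x_i,y_l\rangle .$$

Then $A_{ii}=h_i$, and the off-diagonal entries are nonpositive. Consequently,

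$$v\le v'\ \text{ and }\ v_i=v'_i\quad\Longrightarrow\quad (Av')_i\le(Av)_i.\tag{4}$$

By (4), the compact set $\{v\in[0,1]^N:Av\le0\}$ is closed under coordinatewise maxima. Let $\mu$ be its greatest element, and put

$$f_k=1-\mu_k,\qquad M=\sum_k\mu_k,\qquad C=\{i:\mu_i=1\},\qquad J=\{j:\mu_j<1\}.$$

Since $N\ge d+2$, the items have an affine dependency $v$ with $\max_kv_k=1$. It satisfies $Av=0$, so its positive part satisfies $Av^+\le0$ by (4). Hence $C\neq\emptyset$. Define

$$p=\frac1M\sum_k\mu_ky_k,\qquad z_k=y_k-p,\qquad \beta_i=\max_{k\ne i}\langle x_i,z_k\rangle,\qquad U=\Big\{v:\sum_kv_kz_k=0\Big\}.$$

Then $A_{ik}=\langle x_i,z_k\rangle-\beta_i$, $\mu\in U$, and $\dim U\ge m$.

**Lemma A.2.** *We have $\beta\ge0$, and $\beta_j=0$ for $j\in J$. There are nonnegative vectors $\omega^i\in\mathbb R^N$, indexed by $i\in C$, with $\omega^i_k=\mathbf 1_{k=i}$ for $k\in C$, such that*

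$$v=\sum_{i\in C}v_i\,\omega^i\quad\text{for all }v\in U.\tag{5}$$

*In particular, $\mu=\sum_i\omega^i$ and $|C|\ge m$.*

*Proof.* We have $A\mu=-M\beta$, so $\beta\ge0$. If $(A\mu)_j<0$ for some $j\in J$, then by (4) we could slightly increase $\mu_j$. Thus $\beta_j=0$ on $J$.

Suppose $v\le0$ on $C$ and $Av=0$ on $J$. Applying (4) to $v\le v^+$ at the positive coordinates of $v$, and to $0\le v^+$ at the others, gives $Av^+\le0$. Since $v^+$ is supported on $J$, a small multiple of it can be added to $\mu$. Maximality forces $v\le0$.

It follows that the block $A_{JJ}$ is invertible. Every vector on $C$ therefore has a unique extension with $Av=0$ on $J$, and nonnegative vectors have nonnegative extensions. Let $\omega^i$ extend the $i$th coordinate vector. For $v\in U$, the vector $Av=-(\sum_kv_k)\beta$ vanishes on $J$, which proves (5). □

### A.3 COUNTING THE DEPENDENCIES

In the next lemma, $G$ measures lost margin. The last inequality says that $\sum_j f_j^2$ can exceed $s$ only at a proportional loss.

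**Lemma A.3.** *Suppose $M\le n$. There are numbers $\theta_k>0$, with $\theta_j\ge1$ on $J$, such that*

$$S\le\sum_{i\in C}\theta_i\|z_i\|+\sum_{j\in J}\big(h_j+(\theta_j-1)\|z_j\|\big).\tag{6}$$

*Moreover, the quantities*

$$G=\frac12\sum_k(1-\theta_k^2),\qquad \Gamma_j=f_j^2\Big[1+\frac{\mu_j}{5n}+\frac65(\theta_j^2-1)\Big]\quad(j\in J)$$

*satisfy $\Gamma_j\le1$ and*

$$\sum_{j\in J}\Gamma_j\le s+\big(n+\tfrac43\big)G.\tag{7}$$

*Proof.* Throughout, $i$ ranges over $C$ and $j$ over $J$.

**Step 1: a dependency for each index.** Put $W_i=\sum_k\omega^i_k\ge1$ and $\delta_i=2-W_i=1-\sum_j\omega^i_j$. Note that $\sum_iW_i=M$. By (5), the form $[v,v']=\sum_iW_iv_iv'_i$ is an inner product on $U$, and $[v,\mu]=\sum_kv_k$.

Let $\mathcal B$ be an orthonormal basis of $U$, and define

$$\ell_i=W_i\sum_{u\in\mathcal B}u_i^2,\qquad v^i=\frac{W_i}{\ell_i}\sum_{u\in\mathcal B}u_i\,u .$$

Here $\ell_i>0$ because $\mu_i=1$, and $\sum_i\ell_i=\dim U\ge m$. We have $v^i_i=1$ and $[v^i,v']=(W_i/\ell_i)v'_i$ for all $v'\in U$. Taking $v'=\mu$ and $v'=v^i$ gives

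$$\sum_kv^i_k=\frac{W_i}{\ell_i}=W_i+w_i^2,\qquad\text{where } w_i=\Big(\sum_{k\in C\setminus\{i\}}W_k(v^i_k)^2\Big)^{1/2}.\tag{8}$$

In particular, $v^i_k\le w_i$ on $C\setminus\{i\}$. Put $b_i=2-2\ell_i=2w_i^2/(W_i+w_i^2)$. Then

$$n-M\le\sum_i(\delta_i-b_i),\qquad \delta_i-b_i=\frac{W_i(\delta_i-w_i^2)}{W_i+w_i^2}.\tag{9}$$

Call $i$ *active* if $w_i^2<\delta_i$. In Steps 2 and 3 we fix an active $i$ and drop it from the notation, so that $w^2<\delta\le1$.

**Step 2: an active index loses margin.** With $1/0=\infty$, set

$$\alpha=\min\{\delta,\,1/w-1\},\qquad \chi=1-(1+\alpha)w\ge0,\qquad \psi=\mu-(1+\alpha)v\in U .$$

Then $\psi_i=-\alpha$, and $\psi\ge0$ on $C\setminus\{i\}$. Let $c_j=(-\psi_j)_+$. By (5), $v_j\le\omega_j+w(\mu_j-\omega_j)$, so

$$c_j\le\big(\alpha\omega_j-\chi(\mu_j-\omega_j)\big)_+\le\alpha\omega_j,\qquad D:=\alpha-\sum_jc_j\ge\alpha\delta\ge\alpha^2.\tag{10}$$

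By (8) and (10),

$$\sum_k\psi_k^+=M-(1+\alpha)(W+w^2)+\alpha+\sum_jc_j\le n-W .$$

Since $\alpha z_i+\sum_jc_jz_j=\sum_{k\neq i}\psi^+_kz_k$, the inner product of this vector with $x_i$ is at most $(n-W)\beta_i$. Put $\rho=1/(n-W)$ and $a=\rho\alpha\le\frac13$. From $h_i=\langle x_i,z_i\rangle-\beta_i$ we obtain

$$h_i\le(1-a)\|z_i\|+\rho\sum_jc_j\|z_j\|.\tag{11}$$

**Step 3: comparing this loss with (9).** Let $\sigma=(1+3\delta)/n\le1$. We claim that

$$E:=\delta-b-\sum_j\omega_j(f_j-\sigma f_j^2)\le\Big(1+\frac4{3n}\Big)D.\tag{12}$$

If $\alpha=1/w-1$, then

$$\frac b\delta=\frac{2w^2}{\delta(2-\delta)+\delta w^2}\ge\frac{2w^2}{1+w^2}\ge2-\frac1w=1-\alpha,$$

and so $E\le\delta-b\le\alpha\delta\le D$.

Suppose instead that $\alpha=\delta$. For $f\in[0,1]$, since $n\ge4$,

$$\min(f,\delta)-f+\sigma f^2\le\frac4n\Big[\min(f,\delta)-f+\frac{1+3\delta}4f^2\Big]\le\frac{\max\{(1+3\delta)\delta^2,\ 7\delta-3\}}{n}.$$

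The last step holds because the bracket is convex on $[0,\delta]$ and on $[\delta,1]$. Now use $\sum_j\omega_j=1-\delta$, together with $(1+3\delta)(3-3\delta)\le4$ and $(7\delta-3)(3-3\delta)\le4\delta^2$. Writing $\pi_j=(\delta-f_j)_+$, we get

$$E\le\delta^2-b+\sum_j\pi_j\omega_j+\frac{4\delta^2}{3n}.\tag{13}$$

As $\omega_j\le1-\delta$, we have $\pi_j\le\min(\delta,\mu_j-\omega_j)$. Thus (10) gives

$$D-\delta^2=\sum_j(\delta\omega_j-c_j)\ge\sum_j\min\{\delta\omega_j,\ \chi(\mu_j-\omega_j)\}\ge\sum_j\pi_j\min(\omega_j,\chi).$$

The remaining part of $\sum_j\pi_j\omega_j$ satisfies

$$\sum_j\pi_j(\omega_j-\chi)_+\le\delta(1-\delta-\chi)_+\le\delta(2w-\delta)_+\le w^2\le b,$$

where the last inequality uses $W+w^2\le2$. Substituting into (13) and using $\delta^2\le D$ proves (12).

**Step 4: summing over the indices.** For inactive $i$, set $a_i=\rho_i=c^i_j=D_i=0$ and $\sigma_i=\frac1{5n}$. Then (11) and (12) still hold, because $\beta_i\ge0$ and $\delta_i\le b_i$. Define

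$$\theta_i=1-a_i,\qquad\theta_j=1+\sum_i\rho_ic^i_j .$$

Summing (11) gives (6). By (10), $\theta_j-1\le\sum_ia_i\omega^i_j$, and Cauchy–Schwarz then gives $(\theta_j-1)^2\le\sum_ia_i^2\omega_j^i$. Therefore

$$G\ge\sum_i\Big(\rho_iD_i-\frac{a_i^2W_i}2\Big)\ge\sum_{i\text{ active}}D_i\,\frac{n-\frac32W_i}{(n-W_i)^2}\ge\frac1n\sum_iD_i,\tag{14}$$

using $\alpha_i^2\le D_i$ and $W_i\le2\le n/2$ for active $i$.

For an active index, $a\le\delta/(2+\delta)$ and $na\le4\delta/(2+\delta)$. Hence

$$\frac15+\frac65n(2a+a^2)\le\frac15+\frac{24\delta(4+3\delta)}{5(2+\delta)^2}\le1+3\delta=n\sigma .$$

After clearing denominators, the second inequality reads $(1-\delta)^2(16+12\delta)+3\delta^3\ge0$. It follows that

$$\Gamma_j\le f_j^2\Big(1+\sum_i\sigma_i\omega^i_j\Big)\le f_j^2(1+\mu_j)\le1 .$$

Finally, $\sum_jf_j^2=s+(n-M)-\sum_{i,j}\omega^i_jf_j$. Together with (9), this yields $\sum_j\Gamma_j\le s+\sum_iE_i$. Now (12) and (14) give (7). □

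### A.4 A SCALAR ESTIMATE

We next bound what an embedding can gain by exceeding $s$. Let $\vartheta(x)=(1-x)^{-2}-1$. For $0\le t\le N-m$, define

$$Q(t)=rN-\epsilon t\ge N,\qquad g(t)=\sqrt{1-\frac t{Q(t)}},\qquad \kappa(t)=\frac1{Q(t)(1+g(t))},\qquad \Theta(t)=t\,\vartheta(\kappa(t)).$$

These functions satisfy

$$t\kappa=1-g,\qquad \frac1Q-2\kappa+t\kappa^2=0,\qquad gQ=\sqrt{r(N-t)Q}\ge\sqrt{2N}.\tag{15}$$

**Lemma A.4.** *For $s<t\le N-m$,*

$$r\big(\Theta(t)-\Theta(s)\big)<\frac{2(t-s)}{n+4/3}.$$

*Proof.* If $N=4$, then $s=0$, $r=1$ and $\kappa\le1/(4+\sqrt8)$. Hence $\Theta(t)/t\le23-16\sqrt2<3/8$, as required.

Let $N\ge5$. By (15), $\kappa<1/8$, so $K:=1/(1-\kappa)<8/7$. Also

$$0<-g'(t)=\frac{rN}{2gQ^2}\le\frac{\sqrt r}{2\sqrt{N(N-t)}} .$$

Integrating, and using $N-t\ge n/2$, gives

$$g(s)-g(t)\le\sqrt{\frac rN}\,\frac{t-s}{\sqrt n+\sqrt{N-t}}\le\frac{\sqrt r\,(t-s)}{1.7\sqrt{nN}}.\tag{16}$$

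Now use $g$ as the variable. We have

$$\Theta=(1-g)(K+K^2),\qquad \kappa=\frac{r-\epsilon g^2}{rN(1+g)}=\frac{g^2}{r(N-t)(1+g)} .$$

The first formula for $\kappa$ gives $0\le-d\log\kappa/dg\le(1+4\epsilon)/(1+g)$. The second then gives

$$-(1-g)\frac{d\kappa}{dg}\le\frac{3g^2(1-g)}{5(1+g)^2}\le\frac3{80}.$$

Therefore

$$-\frac{d\Theta}{dg}\le K+K^2+\frac3{80}(1+2K)K^2<2.61 .$$

Lastly, $r^3(n+\frac43)^2/(nN)<1.65$. Indeed, for $n=4$ this quantity is at most $(\frac{21}{20})^3(\frac{16}3)^2/20$, and for $n\ge6$ it is at most $(\frac{31}{30})^3(\frac{11}9)^2$. The lemma follows from (16), since $2.61\sqrt{1.65}/1.7<2$. □

### A.5 PROOF OF THEOREM 3.1

By Section A.1, it remains to show that $S\le S_*$ and that any two embeddings attaining equality are congruent.

**Choice of weights.** For $\zeta\in(0,1]$, let $u_k=(1-\zeta\mu_k)^2(1+\epsilon\zeta\mu_k)$, so that

$$(1-\zeta\mu_k)^2\le u_k\le1-\zeta\mu_k.\tag{17}$$

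*Case I: $\sum_ku_k\le s$ at $\zeta=1$.* The sum tends to $N>s$ as $\zeta\to0$. Choose $\zeta$ so that it equals $s$, and set all $\theta_k=1$ and $G=0$.

*Case II: $\sum_ku_k>s$ at $\zeta=1$.* Keep $\zeta=1$. By (17), $M<n$, so we can take $\theta$ and $G$ from Lemma A.3. Here $u_k=0$ on $C$. Since $\frac{21}{20}\cdot\frac{17}{15}<\frac65$, on $J$ we have

$$\theta_j^2u_j\le u_j\Big[1+\frac{17}{15}(\theta_j^2-1)\Big]\le\Gamma_j\le1.\tag{18}$$

In both cases put $t_0=\sum_ku_k$ and $t_1=\sum_k\theta_k^2u_k$. Then $s\le t_0\le t_1\le N-m$, where Case II uses $|C|\ge m$. Let $\kappa=\kappa(t_1)$, and define

$$q_k=r-\epsilon u_k,\qquad \varphi_k=q_k-r\zeta\mu_k,\qquad \kappa_k=\frac{\kappa\theta_k\varphi_k}{q_k},\qquad K_k=\frac1{1-\kappa\theta_ku_k}.$$

By (17), $q_k\ge1+\epsilon\zeta\mu_k$ and $0\le\varphi_k\le(1-\zeta\mu_k)(1+\epsilon\zeta\mu_k)$. Thus $\varphi_k^2/q_k\le u_k$.

Let $Z=\sum_k\varphi_kz_k=\sum_kq_kz_k$. Since $\sum_kq_k=Q(t_0)$ and weighted variance is translation invariant,

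$$\sum_kq_k\|z_k\|^2=Q(t_0)+\frac{\|Z\|^2-\|\sum_kq_ky_k\|^2}{Q(t_0)}\le Q(t_0)+\frac{\|Z\|^2}{Q(t_1)}.\tag{19}$$

**The quadratic bound.** The sign pattern of $A$ gives $\langle x_k,Z\rangle\le h_k\varphi_k+\beta_k\sum_l\varphi_l$. Hence

$$(1-\kappa_k\varphi_k)h_k+\beta_k\Big(1-\kappa_k\sum_l\varphi_l\Big)\le\langle x_k,z_k-\kappa_kZ\rangle\le\|z_k-\kappa_kZ\|.\tag{20}$$

The term containing $\beta_k$ is nonnegative. In Case I this is because $\kappa_k\sum_l\varphi_l\le\kappa Q(s)\le1$, and in Case II because $\beta_k\kappa_k=0$. As $\kappa_k\varphi_k\le\kappa\theta_ku_k<1$, we get $h_k\le K_k\|z_k-\kappa_kZ\|$. Using (6) in Case II, we obtain in both cases

$$S\le\sum_k\Big(K_k\|z_k-\kappa_kZ\|+(\theta_k-1)\|z_k\|\Big).$$

By AM–GM, twice the $k$th summand is at most

$$\frac{\nu_1q_k}{\theta_k}\Big(\|z_k-\kappa_kZ\|^2+(\theta_k-1)\|z_k\|^2\Big)+\frac{\theta_k^2+\theta_k(K_k^2-1)}{\nu_1q_k}.\tag{21}$$

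This also holds when $\theta_k<1$, since then $\kappa_k=0$, $K_k=1$, and the summand is $\theta_k\|z_k\|$.

Expanding the first term of (21) and summing over $k$ gives at most

$$\nu_1\Big(\sum_kq_k\|z_k\|^2-2\kappa\|Z\|^2+t_1\kappa^2\|Z\|^2\Big)\le\nu_1Q(t_0),$$

by (19) and (15). For the second term, convexity gives

$$K_k^2-1\le\theta_ku_k\,\vartheta(\kappa),\qquad \frac1{q_k}\le\frac{1+\epsilon u_k}{r}\le 1.\tag{22}$$

Combining these estimates,

$$2S\le\nu_1Q(t_0)+\frac{N-2G+\epsilon t_1+r\,\Theta(t_1)}{\nu_0}.\tag{23}$$

In Case I, $t_0=t_1=s$ and $G=0$, and the right side equals $2S_*$. For $s=0$ this is immediate. For $s\ge1$ it follows from $\nu_1Q(s)=S_*$, $g(s)=g_*$, $\Theta(s)=s(K_*^2-1)$ and (3).

In Case II, subtract this identity from (23). Using $\nu_0\nu_1\ge1$, $t_0>s$ and Lemma A.4,

$$2\nu_0(S-S_*)<\epsilon(t_1-t_0)+\frac{2(t_1-s)}{n+4/3}-2G .$$

Since $\epsilon(n+\frac43)\le\frac4{15}$, inequalities (18) and (7) give

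$$\big(n+\tfrac43\big)\nu_0(S-S_*)<t_0+\tfrac{17}{15}(t_1-t_0)-s-\big(n+\tfrac43\big)G\le0 .$$

Thus $S\le S_*$ always, and equality can occur only in Case I.

**Uniqueness.** Suppose $S=S_*$, so that every estimate leading to (23) is tight. If $s\ge1$, then $\epsilon>0$, and strict convexity in the bound for $1/q_k$ in (22) forces $u_k\in\{0,1\}$. If $s=0$, all $u_k$ vanish. By (17), in either case $\zeta=1$, $\mu$ is the indicator of $C$, $|C|=n$, and $Z=\sum_{j\in J}z_j$.

For $i\in C$, equality in (20) and (21) gives $\beta_i=0$ and $x_i=\nu_0z_i$. These $2m$ unit vectors therefore have pairwise nonpositive inner products. Since $0\le\omega^i\le\mu$, every vector in $U$ is supported on $C$, so they span at most $m$ dimensions. By Rankin's theorem they form a cross-polytope. Each $z_j$ with $j\in J$ has nonpositive inner product with all of them, so it is orthogonal to their span.

For $j\in J$, equality in (20) and (21) gives $x_j=\nu_1(z_j-\kappa Z)/K_*$, $h_j=K_*^2/\nu_1$, and $A_{jk}=0$ for $k\in J\setminus\{j\}$. As $\beta_j=0$,

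$$\langle z_j-\kappa Z,z_k\rangle=\frac{K_*^3}{\nu_1^2}\,\mathbf 1_{j=k}\qquad(j,k\in J).$$

Summing over $j$ determines $\langle Z,z_k\rangle$, because $1-s\kappa=g_*>0$. Hence the Gram matrix of all the $z_k$ is determined up to relabeling.

Finally, equality in (19) gives $p=-Z/Q(s)$. Every $x_k$ and $y_k$ is thus a fixed linear combination of the $z_l$, and any two maximizers are congruent. □

### A.6 PROOF OF COROLLARY 3.2

The estimate is exact for $s=0$. For $s\ge1$, put $g_0=\sqrt{n/N}$. Using $s^4/(s-1+g)^2\ge s^2+2s(1-g)$, we have for every $g\in(0,1)$

$$\begin{aligned}\Phi(g)&\ge N^2+\frac{N^2(g^2-g_0^2)^2}{g^2(1-g^2)}+\frac{2s}{1+g}\\&\ge N^2+N^2(g-g_0)^2+2N(1-g_0)-2N|g-g_0|\\&\ge N^2+2N(1-g_0)-1 .\end{aligned}$$

On the other hand, $\Phi(g_0)=N^2+N(1-g_0)(K+K^2)$, where $1/K=1-1/(N(1+g_0))$. Therefore $S_*^2=N^2+2N(1-g_0)+O(1)$, which proves the estimate.

For the second claim, monotonicity reduces the problem to $N=2d+1$. Suppose an embedding has average margin at least $1$, and delete a pair of smallest margin. No remaining margin decreases. By Theorem 3.1, all the original margins equal $1$ and the remaining pairs form an aligned cross-polytope. The deleted item $y$ then satisfies $\langle\pm e_a,y\rangle\le0$ for $1\le a\le d$, which contradicts $\|y\|=1$. □
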